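# SELF-SUPERVISED LEARNING NEEDS LOGARITHMICALLY MANY VIEWS TO MEASURE ITS UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A self-supervised representation can contain all the information in the Bayesian posterior, but the map that reads the posterior out depends on the unknown generative model. We ask how much of the posterior entropy is fixed by the joint law of $m$ views alone. For $K$ equally likely images, the undetermined part is $(1-o(1))(\log K)/m$ nats in the worst case, throughout the range $m=o(\log K)$. We construct two models with exactly the same $m$-view law, such that a view carries this much information in the first and almost none in the second. Consequently $\Theta(\log K)$ views are necessary and sufficient, and the poly-view mutual information bound cannot be improved in the worst case. For priors of entropy at most $H$, the ambiguity is exactly $H/m$. If the rank $N$ of the positive-pair distribution is bounded instead, the ambiguity is of order $\log(1+N/m^2)$. An explicit estimate attains this with quadratically fewer views than the poly-view bound needs.

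## 1 INTRODUCTION

De Llanza Varona, Singh and Buckley argue that multi-view self-supervised learning (SSL) produces sufficient statistics, so that some function maps each representation to the posterior over the underlying image. Their experiments fit this function against posteriors computed from the true model. They close by asking how uncertainty could be extracted when that model is unavailable.

An objective that uses $m$ views of each image depends, in the population limit, only on the joint law of those views. Two models with the same law give the same optimal encoders and critics. If they disagree about which inputs are ambiguous, no decoder learned from that law can be right for both. This suggests a quantitative version of the question: *how many views does it take before the data determine the uncertainty that the representation encodes?*

We answer it with no parametric assumptions. We first identify the divergences that $m$ views determine exactly, and Shannon information is not among them. Our main result gives the remaining ambiguity, with its sharp leading constant, in terms of the number of images. We then do the same in terms of rank, and illustrate both results with two toy models.

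### 1.1 Related work

**SSL and posteriors.** Lin & Mei (2025) bound downstream error through approximate sufficiency. Kirchhof et al. (2023) recover von Mises–Fisher posteriors under a uniform prior. Sahani (2026) identifies exponential-family posteriors from three views, provided the natural parameters range over an open set. We quantify what remains when such structure is absent.

**Mixtures with grouped observations.** A mixture of $K$ components is identified by $2K-1$ views, and fewer need not suffice (Rabani et al., 2014; Vandermeulen & Scott, 2019). Three views suffice for linearly independent components (Allman et al., 2009). These results do not say how far apart the entropies of two indistinguishable models can be.

**Information bounds.** Shidani et al. (2024) build SSL objectives on the information between one view and the rest. The $1/m$ error bound for this quantity is the chain-rule argument behind pinning and correlation rounding (Montanari, 2008; Raghavendra & Tan, 2012). Jain et al. (2019) show that correlation rounding by conditioning is tight. Our lower bound concerns every functional of the exact $m$-view law. Its construction borrows from secret sharing (Shamir, 1979), tabulation hashing (Pătraşcu & Thorup, 2012) and signed de Finetti representations (Janson et al., 2016).

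**Polynomials and entropy.** Polynomial approximation and moment matching give the optimal rates for entropy estimation (Jiao et al., 2015; Wu & Yang, 2016). Bun et al. (2018) use the polynomial method to show that approximating entropy takes $\sqrt N$ quantum queries, up to logarithmic factors. The square root in our rank bound comes from this line of work. We obtain it without logarithmic losses and at every accuracy.

## 2 BACKGROUND

### 2.1 Information gain

A *model* consists of a prior $\pi$ on images $\theta$ and likelihoods $l_\theta=l(\cdot\mid\theta)$ on a view space $\mathcal X$. Its $m$-view law is
$$P_m=\sum_\theta\pi(\theta)\,l_\theta^{\otimes m},\qquad p=P_1 .$$
For $p(x)>0$, put $r(x,\theta)=l(x\mid\theta)/p(x)=p(\theta\mid x)/\pi(\theta)$. The *information gain* of a view and its average are
$$G(x)=D_{KL}[p(\theta\mid x)\,\|\,\pi]=\mathbb E_\pi[r\log r],\qquad I=\mathbb E\,G(X)=I[X;\theta].$$
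Logarithms are natural. If $\pi$ is uniform on $K$ images, the posterior entropy is $\log K-G(x)$.

### 2.2 Ambiguity

For a class $\mathcal M$ of models, define
$$\Delta_m(\mathcal M)=\sup\{|I-\tilde I| : \text{two models in }\mathcal M\text{ with the same }P_m\}.$$
This is nonincreasing in $m$. Any rule that estimates $G(x)$ from $(P_m,x)$ has worst-case mean absolute error at least $\Delta_m/2$. Any valid lower or upper bound on $I$ computed from $P_m$ has worst-case slack at least $\Delta_m$.

### 2.3 Two estimates

The *poly-view estimate* is
$$L_m(x)=D_{KL}[P_m(\cdot\mid X_1=x)\,\|\,P_{m-1}],$$
whose mean is $I[X_1;X_{2:m}]$.

The second estimate uses repeated arguments. For $j\le m$,
$$\mathbb E_\pi[r(x,\theta)^j]=P_j(x,\dots,x)/p(x)^j. \tag{1}$$
For $j=2$ this is the diagonal of the positive-pair kernel of Johnson et al. (2023). Let $B(x)$ be the maximum of $u(x)/p(x)$ over probability vectors $u$ in the column space of the matrix $P_2$. With $T_m$ the Chebyshev polynomial, put
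$$F_m(z)=\frac{1-T_m(1-2z)}{2m^2z},\qquad Q_m(z)=-\int_z^1\frac{1-F_m(s)}{s}\,ds .$$
Both are polynomials of degree $m-1$, since $T_m(1)=1$ and $F_m(0)=1$. By (1), the quantity
$$U_m(x)=\log B(x)+\mathbb E_\pi\big[r\,Q_m(r/B(x))\big]$$
is determined by $P_m$.

## 3 THEORY

We make one assumption. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** *The image and view spaces are finite, of arbitrary size, and the $m\ge2$ views are i.i.d. given the image.*

**Proposition 1** (Identified Divergences). *Let $f:[0,\infty)\to\mathbb R$. The quantity $\mathbb E_\pi f(r(x,\theta))$ is determined by $(P_m,x)$ in every model if and only if $f$ is a polynomial of degree at most $m$.*

Thus pairs determine the $\chi^2$ divergence between posterior and prior, but no fixed number of views determines $G$. Our main result measures this failure.

**Proposition 2** (Dataset Size). *Let $\lambda=(\log K)/m$.*

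1. *In every model, $L_m\le G$ and $\mathbb E[G-L_m]\le H[\theta]/m$. With $K$ images, this is at most $\lambda$.*
2. *If $\lambda\ge C$, there are two models, each with a uniform prior on $K$ images, that have the same $P_m$ and satisfy*
$$I\ge\lambda-C\log\lambda,\qquad \tilde I\le C/\lambda .$$
*Moreover, $G(X)\ge\lambda-C\log\lambda$ and $\tilde G(X)\le1$ with probability at least $1-C/\lambda$.*

Part 1 is the known chain-rule bound. The contribution is part 2, whose constants do not depend on $m$.

**Proof Sketch.** In the first model an image is a list of random tables, and a view shows one index per table together with the sum of the indexed entries. In the second, views are pure noise. The two $m$-view laws differ only when indices collide in every table. We cancel this difference exactly by adding a small fraction of images to each model, placed at the roots of perturbed Chebyshev polynomials. The difficulty is the number of added images: correcting each collision pattern separately would cost a factor $m^{\Theta(m)}$. Because the difference factorises over the tables, we can expand each factor separately and avoid that cost. Appendix A.2 gives the proof.

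**Corollary 1** (Number of Views).

1. *Fix $\varepsilon>0$. For uniform priors on $K$ images, the least $m$ with $\Delta_m\le\varepsilon$ is $\Theta(\log K)$ as $K\to\infty$.*
2. *For priors of entropy at most $H$, $\Delta_m=H/m$ for every $H>0$ and $m\ge2$.*
3. *For $\lambda\ge C$ there are two models on $2K$ equally likely images with the same $P_m$, and a split of the views into two equally likely halves, with the following property. Draw one view from each half. With probability at least $1-C/\lambda$, the models rank their posterior entropies in opposite orders, each by a margin of at least $\lambda-C\log\lambda$.*

A different measure of complexity is the rank of $P_2$, which pairs already determine. Here the second estimate is the optimal one.

**Proposition 3** (Rank). *Let $N\ge2$, and consider the models with $\operatorname{rank}P_2\le N$.*

1. *In each of them $\mathbb E B(X)\le N$, and every view satisfies*
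$$G(x)\le U_m(x)\le G(x)+\log\big(1+eB(x)/m^2\big).$$
2. *The ambiguity of the class satisfies*
$$c\log(1+N/m^2)\le\Delta_m\le\log(1+eN/m^2).$$
*If $\ell=\log(N/m^2)\ge2$, then also $\Delta_m\ge\ell-C\log\ell$.*

**Proof Sketch.** The polynomial $Q_m$ approximates the logarithm from above down to scale $m^{-2}$. For the converse, duality reduces the problem to approximating entropy on the simplex. We take two product priors with logarithmically many matching moments, and replace one coordinate at a time to show that no bounded polynomial of degree $m$ separates them. Appendix A.3 gives the proof.

## 4 TOY MODELS

### 4.1 Toy Model 1

Take three equally likely images and three views. In one model the likelihoods are the cyclic shifts of $(0,\frac12,\frac12)$. In the other they are the cyclic shifts of $(\frac23,\frac16,\frac16)$. Both give $P_2(x,x)=\frac16$ and $P_2(x,x')=\frac1{12}$ for $x\ne x'$, so every pairwise objective is the same in both.

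The posterior entropies are $\log2$ and $\log3-\frac13\log2$. Independent copies give a gap of about $0.159\log K$. By Proposition 2, the largest possible gap for pairs is $(\frac12-o(1))\log K$.

### 4.2 Toy Model 2

Let $\theta$ be $n$ uniform bits, and let a view be $(i,\theta_i)$ for a uniform index $i$. The rank is $n+1$ and $G=\log2$. Other views predict the bit only if they repeat its index, so
$$L_m=\big(1-(1-1/n)^{m-1}\big)\log2 .$$
The poly-view estimate therefore needs a number of views linear in the rank. In contrast, $B=2$ and $r\in\{0,2\}$, so $U_2=G$ exactly. Hiding information from $L_m$ is thus much easier than hiding it from $P_m$, which is why Proposition 2 needs the added images.

## 5 LIMITATIONS AND DISCUSSION

Our results separate encoding uncertainty from being able to measure it. They are worst-case statements, and structural assumptions such as those in Section 1.1 can make far fewer views sufficient. A learner that stores image identities, or knows the augmentation density, also has more than $P_m$ available.

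The constants in Proposition 2 are large and have not been optimised. We work with population laws, which strengthens the lower bounds but leaves the sample complexity of $U_m$ unaddressed. Finally, we have not determined the rate for $K$ images when $m\gg\log K$, or the rate when $K$ and $N$ are bounded simultaneously.

## REFERENCES

E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

M. Bun, R. Kothari and J. Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. *STOC*, 2018.

M. De Llanza Varona, R. Singh and C. L. Buckley. Self-supervised learning encodes uncertainty.

V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.

S. Janson, T. Konstantopoulos and L. Yuan. On a representation theorem for finitely exchangeable random vectors. *Journal of Mathematical Analysis and Applications*, 2016.

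J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 2015.

D. Johnson, A. El Hanchi and C. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.

M. Kirchhof, E. Kasneci and S. J. Oh. Probabilistic contrastive learning recovers the correct aleatoric uncertainty of ambiguous inputs. *ICML*, 2023.

L. Lin and S. Mei. A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538, 2025.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

M. Pătraşcu and M. Thorup. The power of simple tabulation hashing. *Journal of the ACM*, 2012.

Y. Rabani, L. Schulman and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

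P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

M. Sahani. Sufficient conditions for the identifiability of exponential-family recognition-parametrised models. arXiv:2612.49199, 2026.

A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

A. Shidani, D. Hjelm, J. Ramapuram, R. Webb, E. G. Dhekane and D. Busbridge. Poly-view contrastive learning. *ICLR*, 2024.

R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

## A APPENDIX

We use the Markov brothers' inequality in the following form. If $Q$ has degree at most $m$ and $|Q|\le1$ on $[0,1]$, then on that interval
$$\frac{|Q^{(j)}|}{j!}\le\frac{(2m)^{2j}}{(2j)!}\le\Big(\frac{em}{j}\Big)^{2j}\qquad(j\ge1). \tag{2}$$
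In particular $|Q'|\le2m^2$.

### A.1 What the Views Determine

*Proof of Proposition 1.* Polynomials are covered by (1). Any other $f$ has a nonzero divided difference on some $m+2$ points. Normalising its positive and negative parts gives two finitely supported laws on $[0,\infty)$ with equal first $m$ moments and different expectations of $f$.

Mix both, with the same small weight, with a common point mass chosen so that the mean becomes one. Use the resulting laws as priors for a real $\theta$, and let $b$ bound their supports. On $\mathcal X=\{0,1\}$ set $l(1\mid\theta)=\theta/b$. Then $P_m$ depends only on the first $m$ moments of $\theta$, whereas $r(1,\theta)=\theta$. □

*Proof of Proposition 2, part 1.* Data processing through $\theta\mapsto X_{2:m}$ gives $L_m\le G$. The numbers
$$a_j=I[X_j;\theta\mid X_{1:j-1}]=H[X_j\mid X_{1:j-1}]-H[X_1\mid\theta]$$
are nonincreasing, and $a_1+\dots+a_m=I[X_{1:m};\theta]\le H[\theta]$. Hence $\mathbb E[G-L_m]=a_m\le H[\theta]/m$. □

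### A.2 Two Datasets with the Same Views

The first lemma changes one moment of $m$ equally weighted points while keeping the others fixed.

**Lemma 1** (Moving One Moment). *Let $t_1,\dots,t_m$ be the roots of $T(z)=T_m(1-2z)$. Let $2\le w\le m$ and $|\kappa|\le\gamma_w:=(w/(em))^{2w}$. There are $t'_1,\dots,t'_m\in(0,1)$ with*
$$\sum_i(t'_i)^j-\sum_it_i^j=\kappa\,\mathbf 1\{j=w\}\qquad(1\le j\le m).$$

*Proof.* Write $[\cdot]_+$ for the polynomial part of a Laurent series at infinity, and set
$$S(z)=\big[T(z)e^{-\kappa/(wz^w)}\big]_+=T(z)+\sum_{k\ge1}\frac{(-\kappa/w)^k}{k!}\big[T(z)z^{-kw}\big]_+ .$$
For $z\in[0,1]$, Taylor's theorem gives $[T(z)z^{-j}]_+=T^{(j)}(\xi)/j!$ for some $\xi\in[0,1]$. By (2), its modulus for $j=kw$ is at most $\gamma_w^{-k}$. So $|S-T|\le e^{1/w}-1<1$ on $[0,1]$.

The polynomial $T$ alternates between $\pm1$ at $m+1$ points of $[0,1]$. Therefore $S$, which has the same degree and leading coefficient, has $m$ roots $t'_i\in(0,1)$. At infinity $S/T=e^{-\kappa/(wz^w)}+O(z^{-m-1})$. The claim follows by comparing coefficients with
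$$\log\frac{S(z)}{T(z)}=-\sum_{j\ge1}\frac{\sum_i(t'_i)^j-\sum_it_i^j}{jz^j}.\qquad\square$$

Say that a tensor of order $w$ has an *$(R,\sigma)$-expansion* if it equals $\sum_ic_iu_i^{\otimes w}$, with at most $R$ probability vectors $u_i$ and $\sum_i|c_i|\le\sigma$.

For a table $a\in\mathbb F_q^n$, let $l_a$ be the law of $(i,a_i)$ for a uniform index $i$. Let $\nu_n$ be uniform on $[n]\times\mathbb F_q$.

**Lemma 2** (Expanding a Table). *Suppose the entries of $a$ are uniform and $m$-wise independent. For $2\le w\le m$, the tensor $E_w=\mathbb E(l_a-\nu_n)^{\otimes w}$ has expansions with*

*(a) $R=\binom{nq+w}{w}$ and $\sigma=(8e\sqrt{w/n})^w$, provided $w\le n$;*

*(b) $R=(w+1)q^n$ and $\sigma=(2e)^w$.*

*Proof.* (a) We have $(l_a-\nu_n)(i,y)=(\mathbf 1\{y=a_i\}-1/q)/n$. By independence, $E_w$ vanishes on index tuples in which some index occurs exactly once. In any other tuple, at least $w/2$ positions repeat an earlier index. A union bound over the set of these positions shows that such tuples form a fraction at most $2^w(w/n)^{w/2}$ of all tuples. Each contributes at most $(2/n)^w$ to the $\ell^1$ norm, so
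$$\|E_w\|_1\le(4\sqrt{w/n})^w .$$

Being symmetric, $E_w$ is a combination of symmetrised point masses with total absolute weight $\|E_w\|_1$. Polarisation gives
$$\operatorname{Sym}(\delta_{x_1}\otimes\dots\otimes\delta_{x_w})=\frac1{w!}\sum_{\emptyset\ne J\subseteq[w]}(-1)^{w-|J|}|J|^w\,u_J^{\otimes w},$$
where $u_J$ is the empirical distribution of $(x_j)_{j\in J}$. These coefficients have absolute sum at most $2^ww^w/w!\le(2e)^w$. There are $\binom{nq+w}{w}$ multisets of at most $w$ points, which bounds the number of distinct $u_J$.

(b) A $w$-th finite difference gives
$$(l_a-\nu_n)^{\otimes w}=\frac{w^w}{w!}\sum_{i=0}^w(-1)^{w-i}\binom wi\Big(\nu_n+\frac iw(l_a-\nu_n)\Big)^{\otimes w}.$$
Average over the at most $q^n$ tables. □

*Proof of Proposition 2, part 2.* Let $A$ be an integer larger than a suitable absolute constant, to be chosen in Step 4. Put
$$q=2^A,\qquad D=A^{16}m,\qquad d=\lfloor m/A\rfloor,\qquad \eta=1/(A^2m).$$
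Note that $q^d\le2^m$.

**Step 1: the tables.** Let $q^s$ be the least power of $q$ exceeding $\binom D{m-1}q^{m-1}$. Choose $v_1,\dots,v_D\in\mathbb F_q^s$ greedily, each outside the span of any $m-1$ or fewer earlier vectors. Any $m$ of them are then linearly independent. For a uniform seed $\xi\in\mathbb F_q^s$, the *long table* $a^0_i=\langle v_i,\xi\rangle$ has uniform, $m$-wise independent entries. The number of seeds is
$$q^s\le\tbinom Dm q^m\le(eA^{16}q)^m .$$

If $d\ge1$, also take sixteen independent uniform *short tables* $a^1,\dots,a^{16}\in\mathbb F_q^d$. If $d=0$, omit them throughout. An image $\theta$ consists of the seed and the short tables. There are $K_0\le(2^{16}eA^{16}q)^m$ equally likely images. A view is
$$x=\Big(i_0,\dots,i_{16},\ \sum_ja^j_{i_j}\Big),$$
with independent uniform indices. Let $\nu$ be the uniform law on this view space.

**Step 2: expanding the difference from noise.** Let $\Gamma$ be the map that takes one view of each table, keeps the indices and adds the values. It sends $\bigotimes_jl_{a^j}$ to $l_\theta$. If one or more factors are replaced by uniform laws, the image is $\nu$. Expanding the product shows that $\Gamma$ sends $\bigotimes_j(l_{a^j}-\text{uniform})$ to $l_\theta-\nu$.

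The tables are independent, so $M_w:=\mathbb E(l_\theta-\nu)^{\otimes w}$ is the image under $\Gamma^{\otimes w}$ of the product of their tensors $E_w$. Multiplying out one expansion for each table gives an expansion of $M_w$, in which both the $R$'s and the $\sigma$'s multiply. Also $M_1=0$.

For the long table we always use Lemma 2(a). For the short tables there are two cases.

- If $2\le w\le m/A^2$, then $d\ge m/(2A)\ge w$ and we use (a). Since $A\le\sqrt{m/w}$, we have $\sqrt{w/d}\le\sqrt2\,(w/m)^{1/4}$. The product of sixteen such factors is at most $2^8(w/m)^4\le2^8A^{-2}(w/m)^3$. The long table has $\sqrt{w/D}\le1$.
- If $w>m/A^2$, we use (b). Now the long table supplies the factor $\sqrt{w/D}\le A^{-8}\le A^{-2}(w/m)^3$.

The long table needs at most $\binom{Dq+m}m\le(2eA^{16}q)^m$ terms. A short table needs at most $\binom{dq+d}d\le(2eq)^d$ terms in the first case and $(m+1)q^d$ in the second. Both are at most $(4e)^m$. Hence, for an absolute constant $C_1$, each $M_w$ has an $(R,\sigma_w)$-expansion with
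$$R=(C_1A^{16}q)^m\ge K_0,\qquad \sigma_w=\big(C_1A^{-2}(w/m)^3\big)^w. \tag{3}$$

Applying the linear map $u\mapsto u-u(\mathcal X)\nu$ in every tensor factor fixes $M_w$. So the same coefficients satisfy
$$M_w=\sum_ic_{w,i}(u_{w,i}-\nu)^{\otimes w}.$$

**Step 3: exact cancellation.** Suppose that
$$K\ge4m^2R/\eta. \tag{4}$$
Let $K_1$ be the largest multiple of $K_0$ not exceeding $(1-\eta/2)K$. Then $K_1\ge(1-\eta)K$. Give each model $K_1$ *main* images. In the first model these are equally many copies of each image from Step 1. In the second, they all have likelihood $\nu$.

For a symmetric tensor $M$ of order $w$, let $\Phi_w(M)$ be the sum, over all $w$-subsets of the $m$ positions, of $M$ on that subset tensored with $\nu$ in the other positions. Then
$$\sum_{\theta\text{ main}}l_\theta^{\otimes m}-K_1\nu^{\otimes m}=\sum_{w=2}^m\sum_iK_1c_{w,i}\,\Phi_w\big((u_{w,i}-\nu)^{\otimes w}\big). \tag{5}$$

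Split each nonzero coefficient $K_1c_{w,i}$ into $\lceil K_1|c_{w,i}|/\gamma_w\rceil$ equal parts $\kappa$. For each part, apply Lemma 1 and write $u=u_{w,i}$. Add $m$ images with likelihoods $(1-t_j)\nu+t_ju$ to the first model. Add $m$ images with likelihoods $(1-t'_j)\nu+t'_ju$ to the second. By Lemma 1,
$$\sum_j\big(\nu+t'_j(u-\nu)\big)^{\otimes m}-\sum_j\big(\nu+t_j(u-\nu)\big)^{\otimes m}=\kappa\,\Phi_w\big((u-\nu)^{\otimes w}\big).$$
Together these additions cancel (5).

By (3), and since $(w/m)^w\le w^2/m^2$, the number of images added to each model is at most
$$m\sum_{w=2}^m\Big(R+K\frac{\sigma_w}{\gamma_w}\Big)\le m^2R+\frac Km\sum_{w\ge2}w^2\Big(\frac{C_1e^2}{A^2}\Big)^w\le\frac{\eta K}2 .$$
The last step uses (4) and the fact that the series is $O(A^{-4})$. Pad both models to exactly $K$ images using the likelihood $\nu$. With uniform priors, they have the same $P_m$.

**Step 4: the information gains.** In the second model, all but a fraction $\eta$ of the images have likelihood $\nu$. Since $\log|\mathcal X|\le CAm$,
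$$\tilde I\le\mathbb E\,D_{KL}[\tilde l_\theta\,\|\,\nu]\le\eta\log|\mathcal X|\le C/A .$$
Thus $\tilde G(X)\le1$ with probability at least $1-C/A$.

In the first model, let $\zeta(x)$ be the posterior probability that the image is not main. Then $\mathbb E\zeta(X)\le\eta$. The main images compatible with $x$ have prior mass at most $1/q$ and posterior mass $1-\zeta(x)$. Data processing on this event gives
$$G(x)\ge(1-\zeta(x))\log q-\log2 .$$
Hence $I\ge(A-2)\log2$. The same bound holds for $G(X)$ whenever $\zeta(X)\le1/A$, which has probability at least $1-1/A$.

Finally, $4m^2/\eta=4m^3A^2\le(8A)^m$, so (4) holds if $8C_1A^{17}2^A\le e^\lambda$. Take the largest such $A$. For $\lambda\ge C$, it satisfies $A\ge\lambda$ and $A\log2\ge\lambda-17\log\lambda-C$. All the claims follow. □

**Remark** (Distinct Likelihoods). De Llanza Varona et al. assume that different images have different likelihoods. The gap in $I$ survives this requirement. Choose distinct numbers $c_\theta\in(-1,1)$, and split each image into $m+1$ images, one for each root $t$ of $T_{m+1}(1-2t)=c_\theta$. Append an independent Bernoulli$(t)$ bit to each view. The first $m$ power sums of the roots do not depend on $c_\theta$, so the two $m$-view laws remain equal. All likelihoods are now distinct. Each mutual information increases by at most $\log2$, and $\lambda$ by at most one.

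*Proof of Corollary 1.* Models with the same $P_m$ have the same $L_m$. By Proposition 2(1), their mutual informations differ by at most the larger prior entropy divided by $m$.

1. This shows that $\lceil(\log K)/\varepsilon\rceil$ views suffice. Proposition 2(2) gives $\Delta_m>\varepsilon$ whenever $\lambda$ exceeds a constant depending only on $\varepsilon$.

2. The upper bound was just shown. For the lower bound, give each model of Proposition 2(2) weight $\rho$, and give weight $1-\rho$ to one new image that always emits a new symbol. Choose $\rho$ so that $h_2(\rho)+\rho\log K=H$, where $h_2$ is binary entropy. As $K\to\infty$, we have $\rho\to0$ and $\rho\log K\to H$. The new gap is $\rho(I-\tilde I)$, which tends to $H/m$.

3. Take two disjoint copies of the view space. Place the first model of Proposition 2(2) on one copy and the second on the other, with equal weights. Swapping them leaves $P_m$ unchanged. The information gain of a view is $\log2$ plus its gain within its own copy, so the pointwise bounds of Proposition 2(2) give the claim. □

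### A.3 Models of Bounded Rank

Write
$$\psi_m(z)=Q_m(z)-\log z=\int_z^1F_m(s)\,\frac{ds}s .$$
Since $F_m(\sin^2\phi)=\sin^2(m\phi)/(m^2\sin^2\phi)$, we have $0\le F_m(s)\le\min\{1,1/(m^2s)\}$. Put $y=1/(m^2z)$. Integration bounds $\psi_m(z)$ by $y$ if $y\le1$, and by $1+\log y$ otherwise. In both cases
$$0\le\psi_m(z)\le\log\big(1+e/(m^2z)\big),\qquad0<z\le1. \tag{6}$$

*Proof of Proposition 3, upper bounds.* The column space of $P_2=\sum_\theta\pi(\theta)l_\theta l_\theta^\top$ is the span of the likelihoods. Hence $r(x,\theta)\le B(x)$.

For each $x$, let $u_x$ attain the maximum defining $B(x)$. The matrix with rows $u_x$ is stochastic and has rank at most $N$. Its eigenvalues have modulus at most one, so its trace $\sum_xu_x(x)=\mathbb EB(X)$ is at most $N$.

Next, $U_m(x)-G(x)$ is the posterior mean of $\psi_m(r/B(x))$. The posterior mean of $1/r$ is $\pi(r>0)\le1$. Jensen's inequality and (6) give part 1. Averaging over $x$ and applying Jensen again gives
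$$0\le\mathbb EU_m-I\le\log(1+eN/m^2).$$
Since $U_m$ depends only on $P_m$, this bounds $\Delta_m$. □

The next lemma follows the change-of-measure idea of Wu & Yang (2016).

**Lemma 3** (Scalar Priors). *Let $k\ge2$, $0<\alpha\le\frac12$ and $\Lambda\ge e$. There are $Y,Y'\in[0,1]$ with equal first $k$ moments and mean $a'=\alpha/(4k^2\Lambda)$ such that*
$$\mathbb E[Y\log Y]-\mathbb E[Y'\log Y']\ge a'(1-\alpha)(\log\Lambda-1).$$

*Proof.* Let $a=\Lambda a'$ and $J=[1/(4k^2),1]$. For $Q$ of degree less than $k$, (2) gives $\|Q\|_{[0,1]}\le2\|Q\|_J$ in the supremum norm, and then $|Q(a)-Q(a')|\le\alpha\|Q\|_J$. By Hahn–Banach, the functional $Q\mapsto Q(a)-Q(a')$ is represented by a signed measure $\tau$ on $J$ of total variation at most $\alpha$. Its parts $\tau^\pm$ have a common mass $s\le\alpha/2$.

Let $W\sim(\delta_a+\tau^-)/(1+s)$ and $W'\sim(\delta_{a'}+\tau^+)/(1+s)$. They have equal first $k-1$ moments, so $\mathbb EQ_k(W)=\mathbb EQ_k(W')$ and
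$$\mathbb E\log W-\mathbb E\log W'=\frac{\psi_k(a')-\psi_k(a)+\int\psi_k\,d\tau}{1+s}.$$
By (2), $F_k(z)\ge1-2k^2z$, which gives $\psi_k(a')-\psi_k(a)\ge\log\Lambda-\alpha/2$. By (6), $0\le\psi_k\le5/2$ on $J$, so the integral is at least $-5\alpha/4$. The displayed difference is therefore at least $(1-\alpha)(\log\Lambda-1)$.

Obtain the laws of $Y,Y'$ by multiplying those of $W,W'$ by $a'/z\le1$ and putting the remaining mass at zero. Then $\mathbb EY^j=a'\mathbb EW^{j-1}$ for $j\ge1$, and $\mathbb E[Y\log Y]=a'\mathbb E\log W$. The same holds for $Y'$. □

*Proof of Proposition 3, lower bounds.* Use a view space of size $N$. Two priors on its simplex give the same $P_m$ exactly when they agree on polynomials of degree at most $m$. In that case their mutual informations differ by the difference of their mean entropies. By Hahn–Banach and Carathéodory, $\Delta_m\ge2\varepsilon$, where $\varepsilon$ is the least uniform error of such a polynomial approximating entropy on the simplex. Let $\Pi$ attain this error. Then $|\Pi|\le2\log N$.

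First assume $m\ge C_0\log^2N$, for a large absolute constant $C_0$. Then $k=\lceil10\log(Nm)\rceil$ satisfies $k^3\le m^2$. Take $\alpha,\Lambda$ as in Lemma 3 and put
$$\beta=\frac{\alpha^2k^2}{100m^2},\qquad \mu=\beta a'=\frac{\alpha^3}{400m^2\Lambda}.$$
Let $n\le N-1$ satisfy $n\mu\le1-\alpha$. Let $Z$ and $Z'$ have $n$ i.i.d. coordinates, distributed as $\beta Y$ and $\beta Y'$ respectively.

Write $h(s)=-s\log s$. For $z\ge0$ with $\sum z_i\le1$, define
$$g(z)=\Pi\Big(z_1,\dots,z_n,1-\sum z_i,0,\dots,0\Big)-h\Big(1-\sum z_i\Big),$$
and set $g=0$ elsewhere. Then $|g|\le M:=2\log N+1$. Also $|g(z)-\sum h(z_i)|\le\varepsilon$ when $\sum z_i\le1$.

Replace the coordinates of $Z$ by those of $Z'$ one at a time. A sum of at most $n$ independent coordinates of either kind has mean at most $1-\alpha$ and variance at most $\beta$. By Bernstein's inequality, it exceeds $1-\alpha/2$ with probability at most $e^{-\alpha^2/(9\beta)}\le e^{-k}$.

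Condition on the coordinates not being replaced, and suppose their sum is at most $1-\alpha/2$. The remaining coordinate can then range over $[0,\alpha/2]$ within the simplex. By (2) and the power series of $h$, the Taylor coefficient of $g$ at zero in this coordinate, of order $w\ge2$, has modulus at most
$$(2/\alpha)^w\big[2\log N\,(em/w)^{2w}+1\big].$$
Terms of order at most $k$ have equal expectations before and after the replacement. The others contribute at most
$$M\sum_{w>k}(e^2/100)^w\le Me^{-k}.$$
Including the exceptional event and summing over coordinates gives $|\mathbb Eg(Z)-\mathbb Eg(Z')|\le3nMe^{-k}$.

For both $Z$ and $Z'$, the means of $g$ and $\sum h(z_i)$ differ by at most $\varepsilon+ne^{-k}$. Since $5nMe^{-k}\le m^{-10}$, Lemma 3 yields
$$\Delta_m\ge2\varepsilon\ge n\mu(1-\alpha)(\log\Lambda-1)-m^{-10}. \tag{7}$$

We apply (7) twice.

- With $\alpha=\frac12$, $\Lambda=e^2$ and $n=\min\{N-1,m^2\}$, it gives $\Delta_m\ge c\min\{N/m^2,1\}$.
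- When $\ell$ exceeds an absolute constant, take $\alpha=1/\ell$ and $n=N-1$, and choose $\Lambda$ so that $n\mu=1-\alpha$. Then $\log\Lambda=\ell-3\log\ell+O(1)$, so $\Delta_m\ge\ell-C\log\ell$. For smaller $\ell\ge2$, this bound is trivial after increasing $C$.

Together these give both lower bounds when $m\ge C_0\log^2N$.

If $m<C_0\log^2N$, use $\Delta_m\ge\Delta_{m'}$ with $m'=\lceil C_0\log^2N\rceil$. The first bound follows because $\log(1+N/m'^2)\ge c\log(1+N)$. The second follows because $\ell$ and $\log(N/m'^2)$ both equal $\log N-O(\log\log(3N))$. □
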